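\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Is There a Better Aggregation Rule than AdaBatch?\\
The Price of Having No Per-Feature Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaBatch merges the gradients of a mini-batch by averaging each coordinate over the samples that contain it. It imitates the per-coordinate step sizes of Adagrad without storing anything. We ask how far any such rule can go. We allow every function of the batch that treats the coordinates symmetrically, chosen anew at each iteration with full knowledge of the problem and of the past.
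For sparse stochastic convex optimization over a cube of high enough dimension, we determine the best worst-case error up to universal constants, for every vector of feature frequencies, every batch size $B$ and every number $T$ of batches. It is attained by AdaBatch with a constant step size when no frequency exceeds $1/B$, and by a one-line modification of AdaBatch in general.
As a consequence, AdaBatch with step size $T^{-1/3}$ is always within a factor $O(T^{1/6})$ of the guarantee of Adagrad, and there is a smooth problem on which every rule, under every step size schedule, is worse than Adagrad by this factor. The obstruction comes from interactions between features: on separable problems, annealing reduces the gap to a logarithm.
\end{abstract}

\section{Introduction}

We are interested in stochastic convex optimization with sparse features whose frequencies differ by orders of magnitude, as in click prediction or text classification. A rare feature needs large steps, because it is updated only a few times. A frequent feature needs small steps, or its noise dominates the error. Adagrad \cite{adagrad,ms} settles this conflict with one accumulator per feature.

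D\'efossez and Bach \cite{adabatch} proposed to do without the accumulators. Their method, AdaBatch, divides each coordinate of the summed gradient by the number of samples of the batch in which the feature occurs. They showed that this amounts in expectation to a diagonal preconditioning, and pointed out the analogy with Adagrad.

There are many other ways to turn a batch into a step. One can take medians or signs \cite{signsgd}, clip, or use the angles between the gradients \cite{adasum}. Each can be combined with annealing, cyclic schedules or an adaptive scalar step size. Is any of these better than AdaBatch, and can any of them replace the accumulators of Adagrad? Our contributions are as follows.

\begin{itemize}
\item We define in Section~\ref{sec:rules} a class of \emph{memoryless} methods that contains all of the above.
\item We find in Section~\ref{sec:results} the best error of this class as a function of the feature frequencies. The main result is the lower bound, which holds on a single problem for all memoryless methods at once. It is matched by rules that only count occurrences and do not change with time.
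\item We deduce in Section~\ref{sec:adagrad} that the worst-case price of having no per-feature memory is of order $T^{1/6}$ after $T$ batches, and that AdaBatch pays no more. We also give the optimal rates for power-law frequencies.
\end{itemize}

\textbf{Notations.} We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. The $k$-th coordinate of $w$ is $w^{(k)}$, and $w^{(J)}$ is the restriction of $w$ to $J\subset[d]$. As in \cite{adabatch}, $p^{+B}=1-(1-p)^B$. A \emph{signed permutation} permutes the coordinates and changes some of their signs.

\subsection{Problem setup}

Let $f$ be a random convex function on $\R^d$ with finite mean $F(w)=\E f(w)$. We minimize $F$ over the cube $\cD=[-1,1]^d$ and call the minimum $F_*$. Each $f$ comes with a support $S\subset[d]$ and depends only on the coordinates in $S$. Its subgradient $f'$ therefore vanishes outside $S$.

\begin{assumption}\label{ass}
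For all $k\in[d]$ and $w\in\cD$,
\[
\P(k\in S)\le p_k
\qquad\text{and}\qquad
\E\big[(f'(w)^{(k)})^2\,\big|\,k\in S\big]\le 1 .
\]
\end{assumption}

We then speak of a problem with \emph{profile} $p\in[0,1]^d\setminus\{0\}$. A method draws $T$ batches of $B$ independent samples, $N=BT$ in total, and returns a point $\hat w$. Its \emph{error} is $\E F(\hat w)-F_*$. We will use
\[
q_k=\min(p_k,1/B),\qquad m_k=Nq_k\le T,
\]
and write $p_{\max}$ and $q_{\max}$ for the largest entries of $p$ and $q$. Up to a factor $2$, $m_k$ is the expected number of batches that contain a feature of frequency $p_k$.

\subsection{Related work}

\textbf{Dividing by counts.} AdaBatch is analysed in \cite{adabatch} for smooth and strongly convex objectives, by means of upper bounds. The same rescaling appears earlier in \cite{schaul}. Our upper bounds follow the weighted norm argument of \cite{adabatch}.

\textbf{Minimax rates.} Duchi, Jordan and McMahan \cite{djm} found the minimax error for sparse data and showed that Adagrad attains it. Such bounds apply to all algorithms, so they cannot tell whether the accumulators are needed.

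\textbf{Separating Adagrad from SGD.} The closest work is that of Streeter and McMahan \cite[Theorem~1]{sm}. They give an online problem on which gradient descent with non-increasing step sizes has regret $\Omega(T^{2/3})$, against $O(T^{1/2})$ with per-coordinate step sizes. The trade-off between two frequencies, and with it the exponent $1/6$, are already in their example. That example is separable and adversarially ordered, and Proposition~\ref{prop:sep} shows that no separable problem gives a polynomial gap in our setting. Other separations concern the regret of non-adaptive subgradient methods \cite{cld}, constant step size SGD on nonconvex problems \cite{jiang}, or the tail probabilities of SGD and Adam \cite{jin}. To our knowledge, none covers arbitrary nonlinear rules or gives the optimal error of such rules for each profile.

\textbf{Memory and symmetry.} Several methods compress the state of Adagrad \cite{sm3,tensoring}. The memory lower bounds of \cite{marsden} concern superlinear memory and do not distinguish SGD from Adagrad. Lower bounds for invariant learners \cite{ng} use a symmetry of the whole run. Adagrad has such a symmetry for signed permutations, so we use the symmetry of each single step instead. Our proof is guided by the principle that feedback can only remove as much disorder as it gathers information \cite{touchette}, and it relies on an inequality for permanents from \cite{cll}.

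\section{Aggregation rules for SGD}\label{sec:rules}

A batch is a list $Z=(S_b,g_b)_{b\in[B]}$ of supports and gradients. A signed permutation $\sigma$ acts on it by relabelling the supports and transforming the gradients. An \emph{aggregation rule} is a measurable map $A$ from batches to $\R^d$ such that
\begin{equation}\label{eq:sym}
A(\sigma Z)=\sigma A(Z)\qquad\text{for every signed permutation }\sigma .
\end{equation}
Thus a rule recognizes a feature only by what the batch says about it. Changing the sign of a feature absent from the batch shows that the rule does not move this feature.

A \emph{memoryless method} starts at $w_0=0$ and iterates
\begin{equation}\label{eq:rec}
w_t=\Pi_{\cD}\big[w_{t-1}-A_t(Z_t)\big],\qquad t\in[T].
\end{equation}
Here $\Pi_\cD$ is the projection on the cube, $Z_t$ is a fresh batch evaluated at $w_{t-1}$, and $A_t$ is an aggregation rule selected before this batch is drawn. The output $\hat w$ is any point of the convex hull of $w_0,\dots,w_T$.

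The selection of $A_t$ may be random, and may depend on the whole past and on the law of $f$. Only memory attached to individual features is excluded. The class contains the mean, medians, trimmed means, signs, clipping, normalization and Adasum \cite{adasum}, with any schedule or any scalar step size learned from the past. It does not contain Adagrad, momentum or weight decay.

\paragraph{AdaBatch and a damped version.} Let $\ell_k$ be the number of samples of the batch that contain $k$, and let $g_{\rm ab}^{(k)}=\ell_k^{-1}\sum_b g_b^{(k)}$. We consider the two rules
\begin{equation}\label{eq:rules}
A(Z)^{(k)}=\gamma\,g_{\rm ab}^{(k)}
\qquad\text{and}\qquad
A(Z)^{(k)}=\Big(\frac{\gamma}{\ell_k}+\frac1{\sqrt T}\Big)g_{\rm ab}^{(k)},
\end{equation}
both equal to $0$ when $\ell_k=0$. The first is AdaBatch. We call the second \emph{damped AdaBatch}: a large count shows that the feature is frequent, so its step can be reduced. Unless stated otherwise, both return the average of $w_0,\dots,w_{T-1}$.

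\section{Convergence results}\label{sec:results}

The results are summarized in Table~\ref{tab} and proved in the supplementary material. They involve the quantities
\[
\cM_\gamma(p)=\sum_{k}\Big[\min\Big(q_k,\frac1{\gamma N}\Big)+\gamma q_k\Big],\qquad
\cM(p)=\inf_{\gamma>0}\cM_\gamma(p),\qquad
\cP(p)=\frac{\|p\|_1}{\sqrt T}.
\]

\begin{thm}[Upper bounds]\label{thm:up}
Let $\gamma>0$. On every problem with profile $p$:
\begin{enumerate}
\item[(a)] the error of AdaBatch is at most $\sum_kp_k\big[\min(1,\frac1{\gamma m_k})+\gamma\big]$, which equals $\cM_\gamma(p)$ if $p_{\max}\le1/B$;
\item[(b)] the error of damped AdaBatch is at most $24\cM_\gamma(p)+2\cP(p)$.
\end{enumerate}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:low}
There are universal constants $c>0$ and $C\ge2$ such that the following holds for all $p$, $B$ and $T$.
\begin{enumerate}
\item[(a)] If $\cM(p)\ge Cq_{\max}\log(2T)$, there is a problem with profile $p$ on which every memoryless method has error at least $c\,\cM(p)$. Its functions $f$ have $C$-Lipschitz gradients.
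\item[(b)] If $\|p\|_1\ge Cp_{\max}T^2\log(2T)$, there is a problem with profile $p$ on which every memoryless method has error at least $c\,\cP(p)$.
\end{enumerate}
\end{thm}

The hypotheses require the dimension to be high. Any profile satisfies them once it is repeated enough times. Since $\cM(p)\ge\|q\|_1/\sqrt T$ and $q_k/q_{\max}\ge p_k/p_{\max}$, the hypothesis of (a) holds as soon as
\begin{equation}\label{eq:deff}
\|p\|_1/p_{\max}\ge C\sqrt T\log(2T).
\end{equation}
Under the hypothesis of (b), the best worst-case error of a memoryless method is therefore
\[
\Theta\big(\cM(p)+\cP(p)\big),
\]
and damped AdaBatch attains it. If $p_{\max}\le1/B$, the hypothesis of (a) is enough for AdaBatch itself to be optimal. The term $\cP$ is the usual cost of making only $T$ steps on a nonsmooth function. The cost of having no memory is contained in $\cM$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
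\begin{tabular}{|l|l|l|}
\hline
\textbf{Method}&\textbf{Error}&\textbf{Worst ratio to $\cG(p)$}\\\hline
Adagrad&$\lesssim\cG(p)$&$\lesssim1$\\\hline
AdaBatch&$\lesssim\inf_\gamma\sum_kp_k[\min(1,\frac1{\gamma m_k})+\gamma]$&$\lesssim T^{1/6}$\\\hline
Damped AdaBatch&$\lesssim\cM(p)+\cP(p)$&$\lesssim T^{1/6}$\\\hline
Every memoryless method&$\gtrsim\cM(p)+\cP(p)$&$\gtrsim T^{1/6}$\\\hline
\end{tabular}
\caption{Worst-case errors for the profile $p$, up to universal constants. The last row is under the hypotheses of Theorem~\ref{thm:low}, and $\cG$ is defined in \eqref{eq:G}.}\label{tab}
\end{table}

\paragraph{Idea of the lower bound.} In the hard problem, a rare feature, the \emph{target}, always appears together with about $n$ frequent features, the \emph{masks}. The target receives a useful gradient only while the masks are within about $1/\sqrt n$ of their optimum. A rule cannot tell which entry is the target. A step of size $\eta$ on the target thus comes with similar steps on the masks, which add about $n\eta^2$ to their squared distance to the optimum. One sample carries a bounded amount of information about the masks, which at this scale removes only about $1/n$ from the squared distance. Useful steps therefore have average size $O(1/n)$, and a target seen much fewer than $n$ times is not learned.

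\section{Comparison with Adagrad}\label{sec:adagrad}

Adagrad, run on the mean gradients of the same batches, has error at most $4\cG(p)$ (Section~\ref{an:adagrad}), where
\begin{equation}\label{eq:G}
\cG(p)=\sum_k\frac{p_k}{\sqrt{\max(1,m_k)}} .
\end{equation}
Our results also cover methods that give each feature one of $K$ fixed labels, as with one learning rate per embedding table. In a method \emph{with $K$ classes}, $[d]$ is partitioned into $K$ sets chosen from $p$, $B$ and $T$, and \eqref{eq:sym} is only required when $\sigma$ preserves each set. Memoryless methods are the case $K=1$.

\begin{corollary}\label{cor}
Let $\rho=T^{1/(4K+2)}$. For every profile, AdaBatch with $K$ classes and one step size per class achieves error at most $2\rho\,\cG(p)$. For $K=1$ the step size is $T^{-1/3}$, whatever the profile.

Conversely, for all $B$, $T$ and $K$ there is a profile $p$ such that, for every partition into $K$ classes, there is a smooth problem with profile $p$ on which every method with these classes has error at least $c\rho\,\cG(p)/(4K^2)$.
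\end{corollary}

For $K=1$ the hard problem has dimension $O(T^{2/3}\log(2T))$. A bounded ratio for all profiles is reached with $K=\lceil\log(2T)\rceil$ classes, and requires $K\gtrsim\log T/\log\log T$.

\paragraph{Power laws.} Take $B=1$ and $r\ge C\sqrt N\log(2N)$ fields, each having at least $N^{1/\alpha}$ features with frequencies $1,2^{-\alpha},3^{-\alpha},\dots$, where $\alpha>1$. Then \eqref{eq:deff} holds. For $1/N\le\gamma\le1$ we have $\cM_\gamma/r\asymp\gamma+(\gamma N)^{-(\alpha-1)/\alpha}$, with constants depending on $\alpha$, and for other $\gamma$ we have $\cM_\gamma/r\ge1$. The best memoryless error per field is thus of order
\[
N^{-(\alpha-1)/(2\alpha-1)} .
\]
In comparison, $\cG/r$ is of order $N^{-(\alpha-1)/\alpha}$ for $\alpha<2$ and $N^{-1/2}$ for $\alpha>2$. At $\alpha=2$ the two rates are $N^{-1/3}$ and $N^{-1/2}\log N$. Memory improves the exponent for every $\alpha>1$.

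\paragraph{Separable problems.} Arbitrary schedules add real power. When features do not interact, each one can wait for the step size that suits it.

\begin{prop}\label{prop:sep}
Suppose that $F(w)=\sum_kF_k(w^{(k)})$, and let $I=\lceil\log_2(2T)\rceil$. Run AdaBatch for $\lfloor T/I\rfloor$ batches with each of the step sizes $1,\frac12,\dots,2^{1-I}$ in turn. The last iterate has error at most $8I\,\cG(p)$.
\end{prop}

\section{Conclusion}

Among the methods that keep no per-feature state, counting occurrences in the batch is optimal for sparse convex problems in high dimension. Further nonlinearity and step size tuning gain only a constant factor in the worst case, while one accumulator per feature can gain a factor $T^{1/6}$.

Our constants are very far from sharp, and the results concern iterates projected on the cube. We do not know whether momentum reduces the gap. We also leave open whether plain averaging, with a well chosen schedule, can match damped AdaBatch when some frequencies are much larger than $1/B$.

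\clearpage
\appendix
\section*{Supplementary material}

Section~\ref{an:up} proves the upper bounds. Section~\ref{an:sym} gives a lemma on symmetric random steps, which Section~\ref{an:low} uses to prove Theorem~\ref{thm:low}(a). Sections~\ref{an:par} and~\ref{an:cor} prove Theorem~\ref{thm:low}(b) and Corollary~\ref{cor}. Throughout, $\cF_{t-1}$ denotes everything that precedes the draw of batch $t$, including the rule $A_t$, and $a_t=A_t(Z_t)$.

\section{Proof of the upper bounds}\label{an:up}

All the bounds to be proved are nondecreasing in each $p_k$, so we may assume $\P(k\in S)=p_k>0$. The vector $F'=\E f'$ is a subgradient of $F$, and $|F'(w)^{(k)}|\le p_k$ on $\cD$. We will use
\begin{equation}\label{eq:pB}
p_k^{+B}\ge\tfrac12\min(1,Bp_k)=m_k/(2T).
\end{equation}

\subsection{Rules based on counts}

\begin{lemma}\label{lem:count}
Consider the step $\gamma_k(\ell_k)\,g_{\rm ab}^{(k)}$, where $\gamma_k(0)=0$ and $\gamma_k(j)>0$ for $j\ge1$. Let $\alpha_k=\E\gamma_k(\ell_k)$ and $\beta_k=\E\gamma_k(\ell_k)^2$. The average $\bar w$ of $w_0,\dots,w_{T-1}$ has error at most
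\[
\sum_kp_k\Big[\min\Big(1,\frac1{2T\alpha_k}\Big)+\frac{\beta_k}{2\alpha_k}\Big].
\]
\end{lemma}

\begin{proof}
Given $\cF_{t-1}$ and the nonempty set of samples that contain $k$, the average $g_{\rm ab}^{(k)}$ has mean $F'(w_{t-1})^{(k)}/p_k$ and second moment at most $1$. Hence, for every $\cF_{t-1}$-measurable $x\in[-1,1]$,
\begin{equation}\label{eq:step}
\E\big[(w_t^{(k)}-x)^2\,\big|\,\cF_{t-1}\big]\le(w_{t-1}^{(k)}-x)^2-\frac{2\alpha_k}{p_k}F'(w_{t-1})^{(k)}(w_{t-1}^{(k)}-x)+\beta_k .
\end{equation}
Take $x=v^{(k)}$ for a fixed $v\in\cD$, multiply by $p_k/(2T\alpha_k)$, and sum over $k$ and $t$. By convexity,
\[
\E F(\bar w)-F(v)\le\sum_k\frac{p_k}{2\alpha_k}\Big(\frac{(v^{(k)})^2}{T}+\beta_k\Big).
\]
Let $v$ be a minimizer of $F$ in which the coordinates with $2T\alpha_k<1$ have been set to $0$. Each such coordinate increases $F$ by at most $p_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
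For AdaBatch, $\alpha_k=\gamma p_k^{+B}$ and $\beta_k=\gamma\alpha_k$, so (a) follows from \eqref{eq:pB}. The argument allows $\gamma$ to depend on $k$.

For (b), fix $k$, and let $z=Bp_k$ and $e_i=\E[\ell_k^{-i}\mathbf 1_{\ell_k\ge1}]$. Then
\[
\alpha_k=\gamma e_1+\frac{p_k^{+B}}{\sqrt T},\qquad
\beta_k\le2\gamma^2e_2+\frac{2p_k^{+B}}{T},\qquad
\frac{\beta_k}{2\alpha_k}\le\gamma\frac{e_2}{e_1}+\frac1{\sqrt T}.
\]
The Cauchy--Schwarz inequality gives $e_1\ge(p_k^{+B})^2/z$. Also $e_2\le e_1$, and $e_2\le6\,\E\frac1{(\ell_k+1)(\ell_k+2)}\le6/z^2$.

If $z\le1$, then $\alpha_k\ge\gamma z/4$, and the $k$-th term of Lemma~\ref{lem:count} is at most $\min(q_k,\frac2{\gamma N})+\gamma q_k+p_k/\sqrt T$. If $z>1$, then $\alpha_k\ge1/(2\sqrt T)$ and $e_2/e_1\le24/z$, so this term is at most $24\gamma q_k+2p_k/\sqrt T$.
\end{proof}

\subsection{Adagrad}\label{an:adagrad}

On $\cD$, Adagrad has regret at most $2\sqrt2\sum_k\big(\sum_t(g_t^{(k)})^2\big)^{1/2}$ against any linear losses $g_t$ \cite[Theorems~2 and~3]{sm}. For the mean gradient of a batch, $\E|g_t^{(k)}|\le p_k$ and $\E(g_t^{(k)})^2\le p_k/B+p_k^2\le2Tp_k^2/m_k$. The $k$-th square root thus has expectation at most $Tp_k\min(1,\sqrt{2/m_k})$. Dividing by $T$ shows that the averaged iterate has error at most $4\cG(p)$.

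\subsection{Separable problems}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We use the suffix argument of Shamir and Zhang \cite{sz}. Fix $k$ and a phase with step size $\gamma$ and length $\tau=\lfloor T/I\rfloor$. Number its iterates from $0$ to $\tau$, and add one virtual step at the end. Let $e_j=\E F_k(w_j^{(k)})-\min_{[-1,1]}F_k$, and let $\bar e_l$ be the mean of the last $l$ of $e_0,\dots,e_\tau$.

Summing \eqref{eq:step} with $x=w_{\tau-l}^{(k)}$ gives $\bar e_{l+1}\le e_{\tau-l}+p_k\gamma/2$. As $l\bar e_l=(l+1)\bar e_{l+1}-e_{\tau-l}$, we get $\bar e_l\le\bar e_{l+1}+p_k\gamma/(2l)$. Summing \eqref{eq:step} with a minimizer of $F_k$ gives $\bar e_{\tau+1}\le4p_kI/(\gamma m_k)+p_k\gamma/2$. Since $1+\sum_{l\le\tau}1/l\le2I$, these inequalities yield
\[
e_\tau\le\min\Big(e_0,\frac{4p_kI}{\gamma m_k}\Big)+p_k\gamma I .
\]
The final error on coordinate $k$ is therefore at most $4p_kI/(\gamma m_k)+2p_k\gamma I$ for each step size $\gamma$ of the schedule. If $m_k\ge1$, one of them lies in $[1/\sqrt{m_k},2/\sqrt{m_k}]$, which gives $8Ip_k/\sqrt{m_k}$. Otherwise we use the trivial bound $2p_k$.
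\end{proof}

\section{Symmetric steps}\label{an:sym}

Let $\phi$ be equal to $0$ on $(-\infty,0]$, to $2y^2$ on $[0,\frac12]$, to $1-2(1-y)^2$ on $[\frac12,1]$ and to $1$ on $[1,\infty)$. It is nondecreasing and $2$-Lipschitz, $\phi'$ is $4$-Lipschitz, and $\phi(y)\le2y^2$. Set $\theta=2^{-8}$ and $\kappa=2^{-14}$. For $y,\eta\in\R^\nu$ define
\[
\Phi(y)=\sum_j\phi(y_j),\qquad V(y)=\min(\Phi(y),\kappa\nu),\qquad
\chi(y)=\mathbf 1_{\Phi(y)\le\kappa\nu/2},\qquad Q(\eta)=\sum_j\min(\eta_j^2,1).
\]
The function $\Phi$ is a soft count of the coordinates that are far from $0$. We call a law on $\R^\nu$ \emph{symmetric} if it is invariant under signed permutations.

We will use the inequality of Carlen, Lieb and Loss \cite[Theorem~1.1]{cll}: for nonnegative functions $H_1,\dots,H_\nu$ on $[\nu]$ and a uniform random permutation $\sigma$,
\begin{equation}\label{eq:cll}
\E\prod_jH_j(\sigma(j))\le\prod_j\Big(\frac1\nu\sum_iH_j(i)^2\Big)^{1/2}.
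\end{equation}

\begin{lemma}\label{lem:sym}
Let $y\in[0,\infty)^\nu$, and let $\mu_0$ be a symmetric law. Then
\begin{equation}\label{eq:mgf}
\E_{\eta\sim\mu_0}\exp\Big(\theta\big[V(y)+\tfrac\kappa2\chi(y)Q(\eta)-\Phi(y+\eta)\big]\Big)\le1 .
\end{equation}
Moreover, for any law $\mu$,
\begin{equation}\label{eq:kl}
\E_{\eta\sim\mu}V(y+\eta)\ge V(y)+\frac\kappa2\chi(y)\,\E_{\eta\sim\mu}Q(\eta)-\frac{\mathrm{KL}(\mu\|\mu_0)+\log2}{\theta}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:mgf}, we may assume that $\eta$ is a uniform random signed permutation of a fixed vector $s\in[0,\infty)^\nu$. Then $Q=\sum_i\zeta_i^2$ is constant, where $\zeta_i=\min(s_i,1)$.

Suppose first that $\Phi(y)>4\kappa\nu$, so that $\chi(y)=0$ and $V(y)=\kappa\nu$. The signs are independent, and $\phi(y_j+\eta_j)\ge\phi(y_j)$ when the $j$-th sign is positive. Hence
\[
\E e^{-\theta\Phi(y+\eta)}\le\prod_j\frac{1+e^{-\theta\phi(y_j)}}2\le e^{-\theta\Phi(y)/4}\le e^{-\theta\kappa\nu}.
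\]

Suppose now that $\Phi(y)\le4\kappa\nu$. Let $\Delta^\pm_{ij}=\phi(y_j\pm s_i)-\phi(y_j)$, so that $|\Delta^\pm_{ij}|\le2\zeta_i$. We claim that
\begin{equation}\label{eq:second}
\tfrac12(\Delta^+_{ij}+\Delta^-_{ij})\ge\zeta_i^2\big(\tfrac18-68\phi(y_j)\big).
\end{equation}
The left side is always at least $-2\zeta_i^2$. This settles the case $y_j>\frac18$, in which $\phi(y_j)>\frac1{32}$. If $y_j\le\frac18$ and $s_i\le\frac38$, the left side equals $(y_j+s_i)^2+(y_j-s_i)_+^2-2y_j^2\ge s_i^2$. If $y_j\le\frac18$ and $s_i\ge\frac38$, it is nondecreasing in $s_i$, hence at least $\frac9{64}$. This proves \eqref{eq:second}.

Let $H_j(i)=\frac12\sum_\pm e^{-\theta\Delta^\pm_{ij}}$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
\[
H_j(i)^2\le\tfrac12\sum_\pm e^{-2\theta\Delta^\pm_{ij}}\le1-2\theta\zeta_i^2\big(\tfrac18-68\phi(y_j)-8\theta\big).
\]
Averaging over the signs and then applying \eqref{eq:cll} gives
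\[
\E e^{-\theta[\Phi(y+\eta)-\Phi(y)]}\le\exp\Big(-\theta Q\Big[\frac18-\frac{68\Phi(y)}\nu-8\theta\Big]\Big)\le e^{-\theta Q/16}.
\]
As $V\le\Phi$ and $\kappa/2\le1/16$, this proves \eqref{eq:mgf}.

For \eqref{eq:kl}, let $\Xi$ be the bracket in \eqref{eq:mgf}. Since $Q\le\nu$, we have $V(y)+\frac\kappa2\chi(y)Q(\eta)\le\kappa\nu$, and therefore
\[
V(y+\eta)\ge V(y)+\tfrac\kappa2\chi(y)Q(\eta)-\Xi_+ .
\]
By the Donsker--Varadhan inequality, $\theta\,\E_\mu\Xi_+\le\mathrm{KL}(\mu\|\mu_0)+\log\E_{\mu_0}e^{\theta\Xi_+}$. The last expectation is at most $2$ by \eqref{eq:mgf}.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}(a)}\label{an:low}

Set $\delta=2^{-11}$, $\lambda=\delta\kappa/16$ and $C_1=4+64e^4/(\kappa\theta)$. Fix a universal integer $n_0\ge40C_1/\kappa$ such that
\begin{equation}\label{eq:n0}
1+n^2\le e^{\theta\kappa n/2}\qquad\text{for all }n\ge n_0 .
\end{equation}

\subsection{The hard problem}

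For a real $x$ and a vector $u$ of any length, let $h_0(x,u)=\max(\delta(1-x),\|u\|)$. Let $h$ be its Moreau envelope,
\[
h(z)=\min_{z'}\Big\{h_0(z')+\frac{\|z-z'\|^2}{2\lambda}\Big\}.
\]
As $h_0$ is convex, nonnegative and $1$-Lipschitz, so is $h$. Its gradient is $1/\lambda$-Lipschitz, $h_0-\lambda/2\le h\le h_0$, and the minimum is attained within distance $\lambda$ of $z$. In particular $h(x,u)=\|u\|-\lambda/2$ whenever $x>-3/2$ and $\|u\|>4\delta$. Thus
\begin{equation}\label{eq:blind}
\nabla h(x,u)=(0,u/\|u\|)\qquad\text{if }x\in[-1,1]\text{ and }\|u\|>4\delta .
\end{equation}

Let $n\ge n_0$, $L=\min(B,\lceil\log n\rceil)$ and $\nu=2Ln$. A \emph{cell} consists of a set $U$ of $\nu$ masks and of some groups of $n$ targets each. Target $k$ has a rate $r_k$, which is constant within its group. With $\pi=\sum_kr_k$ the total rate of the cell, we require
\begin{equation}\label{eq:cell}
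B\pi\le L,\qquad Br_k\le1/n,\qquad Nr_k\le n .
\end{equation}
In a given sample, the cell picks target $k$ with probability $r_k$, and is inactive with probability $1-\pi$. When active, it draws $J\subset U$ by including each mask independently with probability $1/(2L)$. It then contributes the support $J\cup\{k\}$ and the term
\begin{equation}\label{eq:term}
h\big(w^{(k)},w^{(J)}\big)+\sum_{j\in J\cup\{k\}}\xi_jw^{(j)},
\end{equation}
where the $\xi_j$ are independent with the Laplace density $\frac12e^{-|\xi|}$.

The function $f$ is the sum of the terms of independent cells with disjoint coordinates. Its gradient is $1/\lambda$-Lipschitz, and each entry has second moment at most $3$ given the support. Thus $f/2$ satisfies the moment bound of Assumption~\ref{ass}. Rescaling the gradients maps rules to rules, so we may work with $f$ and lose a factor $2$ at the end.

In the next two subsections we fix a memoryless method and a cell. In the current batch, $\ell$ is the number of samples in which the cell is active, and $k_b$ and $J_b$ are the target and the masks of such a sample $b$.

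\subsection{The masks limit the useful steps}

Let $y_t=\sqrt n\,|w_t^{(U)}|$, with absolute values taken coordinatewise. Let $\chi_t=\chi(y_{t-1})$ and $Q_t=Q(\sqrt n\,a_t^{(U)})$.

\begin{lemma}\label{lem:mask}
$\displaystyle\sum_{t\le T}\E[\chi_tQ_t]\le2\nu+\frac{4N\pi}{\kappa\theta}$.
\end{lemma}

\begin{proof}
For $j\in U$, let $\eta_j=-\sqrt n\,a_t^{(j)}$ if $w_{t-1}^{(j)}\ge0$, and $\eta_j=\sqrt n\,a_t^{(j)}$ otherwise. Since $\phi$ is nondecreasing and constant on $[1,\infty)$, we have $V(y_t)\ge V(y_{t-1}+\eta)$ despite the projection.

Condition on $\cF_{t-1}$, on the terms of the other cells, and on the active samples and their targets. If $\ell=0$, the masks do not move. Otherwise, compare the batch with the one obtained by deleting $h$ from this cell's terms \eqref{eq:term}. The law of the modified batch is invariant under signed permutations of $U$. By \eqref{eq:sym}, it gives $\eta$ a symmetric law.

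Shifting a Laplace variable by $s$ costs $|s|+e^{-|s|}-1\le s^2/2$ in Kullback--Leibler divergence. As $\|\nabla h\|\le1$, the divergence between the two batches is at most $\ell/2$, and so is the divergence between the two laws of $\eta$. We apply \eqref{eq:kl} with $\ell/2+\log2\le2\ell$, and use $\E\ell=B\pi$:
\[
\E V(y_t)\ge\E V(y_{t-1})+\frac\kappa2\E[\chi_tQ_t]-\frac{2B\pi}\theta .
\]
It remains to sum over $t$ and to use $0\le V\le\kappa\nu$.
\end{proof}

Call batch $t$ \emph{blind} if $\|w_{t-1}^{(J_b)}\|>4\delta$ for every active sample $b$. By \eqref{eq:blind}, the targets then receive pure noise. We measure their motion in the other batches by
\[
D_t=\mathbf 1_{\text{batch $t$ is not blind}}\sum_{b\text{ active}}\min\big(|a_t^{(k_b)}|,1\big).
\]

\begin{lemma}\label{lem:motion}
$\displaystyle\sum_{t\le T}\E D_t\le\frac{C_1(\nu+N\pi)}n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mask}, it is enough to show that, conditionally on $\cF_{t-1}$,
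\begin{equation}\label{eq:Dt}
\E D_t\le\frac{4B\pi}n+\frac{16e^4}n\chi_t\,\E Q_t .
\end{equation}
We use Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

\emph{Case $\chi_t=0$.} For an active sample $b$, the sum $Y=\sum_{j\in J_b}\phi(\sqrt n\,|w_{t-1}^{(j)}|)$ has mean larger than $\kappa n/2$. So $Y>\kappa n/4$ except with probability $e^{-\kappa n/16}\le n^{-2}$. In that event, $\|w_{t-1}^{(J_b)}\|^2\ge Y/(2n)>\kappa/8>16\delta^2$. Given $\ell$, the batch thus fails to be blind with probability at most $\ell/n^2$. As $D_t\le\ell$,
\[
\E D_t\le\E\ell^2/n^2\le B\pi(1+L)/n^2\le B\pi/n .
\]

\emph{Case $\chi_t=1$.} Let $J_b^*$ be the set of masks that belong to sample $b$ and to no other sample. Call an active sample $b$ \emph{hidden} if $k_b$ belongs to no other sample and $|J_b^*|\ge n/16$.

An active sample fails to be hidden with probability at most $3/n$, for the following reasons. Its target is repeated with probability at most $1/n$, by \eqref{eq:cell}. The number $\ell'$ of other active samples is less than $L$ if $L=B$, and otherwise
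\[
\P(\ell'>3L)\le e^{-3L}\,\E e^{\ell'}\le e^{(e-4)L}\le1/n .
\]
Given $\ell'\le3L$, the size of $J_b^*$ is binomial with mean $n(1-\frac1{2L})^{\ell'}\ge n/8$. It is then below $n/16$ with probability at most $e^{-n/64}\le1/n$. Samples that are not hidden therefore contribute at most $3B\pi/n$ to $\E D_t$.

Now condition also on all the supports. The gradient entries are independent Laplace variables with centers in $[-1,1]$. Let $b$ be hidden and $j\in J_b^*$. Exchanging the coordinates $j$ and $k_b$ preserves the supports and changes the density of the batch by a factor at most $e^4$. With $\psi(a)=\min(na^2,1)$, the symmetry \eqref{eq:sym} gives $\E\psi(a_t^{(k_b)})\le e^4\,\E\psi(a_t^{(j)})$. We average over $j$ and use $\min(|a|,1)\le1/n+\psi(a)$:
\[
\E\min\big(|a_t^{(k_b)}|,1\big)\le\frac1n+\frac{16e^4}n\sum_{j\in J_b^*}\E\psi(a_t^{(j)}).
\]
The sets $J_b^*$ are disjoint and $Q_t=\sum_{j\in U}\psi(a_t^{(j)})$. Summing over the hidden samples and averaging over the supports proves \eqref{eq:Dt}.
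\end{proof}

\subsection{Noise does not bring the targets to their optimum}

\begin{lemma}\label{lem:target}
With sums over the targets of the cell, and $r_{\max}$ their largest rate,
\[
\E\sum_kr_k\big(1-w_T^{(k)}\big)\ge\frac{\kappa\pi}4-\frac{C_1r_{\max}(\nu+N\pi)}n .
\]
\end{lemma}

\begin{proof}
Fix a group $G$. Let $X_t=\sum_{k\in G}\phi(1-w_t^{(k)})$, so that $X_0=n$. Let $D_t^G$ be the part of $D_t$ that comes from samples with $k_b\in G$. As $\phi$ is constant on both sides of $[0,1]$, the projection does not affect $X_t$:
\[
X_t=\sum_{k\in G}\phi\big(1-w_{t-1}^{(k)}+a_t^{(k)}\big).
\]
Absent targets do not move. So if batch $t$ is not blind, or contains no target of $G$, then $X_t+2D_t^G\ge X_{t-1}$.

For the remaining batches, condition on $\cF_{t-1}$ and on all the draws of batch $t$, except for the identities within $G$ of the targets picked from $G$ and their noise variables. This determines whether the batch is blind and whether it meets $G$. If it is blind, \eqref{eq:blind} shows that the entries of these targets are centered Laplace variables, and that the other entries do not depend on their identities. The identities are independent and uniform in $G$. The law of the batch is thus invariant under signed permutations of $G$, and $a_t^{(G)}$ has a symmetric law. By \eqref{eq:mgf} in dimension $n$, the conditional expectation of $e^{-\theta X_t}$ is at most
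\[
e^{-\theta\min(X_{t-1},\kappa n)}\le e^{-\theta X_{t-1}}+e^{-\theta\kappa n}.
\]

The expected number of batches that meet $G$ is at most $n^2$, by \eqref{eq:cell}. Combining the two cases over all $t$, and using \eqref{eq:n0},
\[
\E\exp\Big(-\theta\Big[X_T+2\sum_{t\le T}D_t^G\Big]\Big)\le(1+n^2)e^{-\theta\kappa n}\le e^{-\theta\kappa n/2}.
\]
Jensen's inequality and $\phi(y)\le2y$ for $y\ge0$ give
\[
\E\sum_{k\in G}\big(1-w_T^{(k)}\big)\ge\frac{\kappa n}4-\sum_{t\le T}\E D_t^G .
\]
Multiply by the rate of $G$, sum over the groups, and apply Lemma~\ref{lem:motion}.
\end{proof}

\subsection{Fitting the cells into a profile}

By continuity, there is $\gamma\in(0,1]$ such that, with $q_0=1/(\gamma N)$,
\[
M:=\gamma\|q\|_1=\sum_k\min(q_k,q_0).
\]
Then $\cM(p)\le\cM_\gamma(p)=2M$, so it is enough to obtain an error of order $M$.

Suppose first that $\gamma\ge1/2$. Include each $k$ in $S$ with probability $r_k=\min(q_k,\frac1{2N})$, and take $f(w)=\sum_{k\in S}(1-w^{(k)})$. With probability at least $1/2$, feature $k$ is never seen and stays at $0$. The error is at least $\frac12\sum_kr_k\ge M/8$.

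From now on $\gamma<1/2$. Call $k$ \emph{heavy} if $q_k>q_0/(2\gamma)$. The other features satisfy $\min(q_k,q_0)\ge2\gamma q_k$, so their $q_k$ sum to at most $M/(2\gamma)=\|q\|_1/2$. The heavy features thus carry at least half of $\|q\|_1$. In particular there is one, which gives
\[
q_0<2\gamma q_{\max}\qquad\text{and hence}\qquad\gamma^2>1/(2T).
\]
Each heavy feature contributes $q_0$ to $M$, so there are at most $M/q_0\le NM$ of them.

Take $n=\lceil n_0/\gamma\rceil\le2n_0/\gamma$ and $\epsilon=1/(64n_0)$. Then $L\le1+\log(2n_0\sqrt{2T})$. If the constant $C$ of the theorem is large enough, we have
\begin{equation}\label{eq:room}
M\ge32n_0Lq_{\max},\qquad nq_0\le4n_0q_{\max}\le M/8 .
\end{equation}

Sort the features by decreasing $q_k$. We use the following fact twice. Cut a nonincreasing list of nonnegative numbers into consecutive blocks of size $s$, discard the incomplete block, and replace each entry by the minimum of its block. The sum then decreases by at most $s$ times the first entry.

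\paragraph{Masks.} Cut the heavy features of odd rank into blocks of size $\nu=2Ln$, one block $U$ per cell. Give the cell the \emph{capacity} $L\min_{j\in U}q_j$, which is at least $q_0/(2\gamma)$. These features carry at least $\|q\|_1/4$, so the total capacity is at least
\[
\frac{\|q\|_1}{8n}-Lq_{\max}\ge\frac{M}{16n_0}-\frac{M}{32n_0}=2\epsilon M .
\]

\paragraph{Targets.} Cut the features of even rank into groups of size $n$. Give the targets of a group $G$ the rate $\epsilon\min_{j\in G}\min(q_j,q_0)$. By \eqref{eq:room}, the sum $R$ of all the rates satisfies
\[
\epsilon M\ge R\ge\epsilon\Big(\frac{M-q_0}2-nq_0\Big)\ge\frac{\epsilon M}4 .
\]

A group has total rate at most $\epsilon nq_0\le q_0/(32\gamma)$, which is less than half of any capacity. We assign the groups to cells one by one without exceeding the capacities. This never fails, for otherwise every cell would be more than half full and $R$ would exceed $\epsilon M$.

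The conditions \eqref{eq:cell} hold, because
\[
B\pi\le BLq_{\max}\le L,\qquad Bnr_k\le4\epsilon n_0Bq_{\max}\le1,\qquad Nr_k\le\epsilon/\gamma\le\epsilon n/n_0 .
\]
A mask $j$ has frequency $\pi/(2L)\le q_j$, and a target $k$ has frequency $r_k\le q_k$. So $f/2$ is a problem with profile $p$.

\subsection{End of the proof}

Let $\Lambda(w)=\sum_kr_k(1-w^{(k)})$, summed over all the targets. On $\cD$ we have $0\le\Lambda\le2R$. We sum Lemma~\ref{lem:target} over the cells, which have at most $NM$ masks in total. For every memoryless method,
\begin{equation}\label{eq:last}
\E\Lambda(w_T)\ge\frac{\kappa R}4-\frac{C_1\epsilon}{n_0}(M+R)\ge\Big(\frac\kappa4-\frac{5C_1}{n_0}\Big)R\ge\frac{\kappa R}8 .
\end{equation}
Given a method, modify it so that it uses the zero rule as soon as $\Lambda(w_t)\le\kappa R/16$. The modified method is memoryless, so it satisfies \eqref{eq:last}. Hence, with probability at least $\kappa/32$, all the iterates of the original method satisfy $\Lambda>\kappa R/16$. As $\Lambda$ is affine, so does $\hat w$.

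We have $F\ge0$, with equality when the targets equal $1$ and the masks equal $0$. Also $F\ge\delta\Lambda-\lambda R/2$. Thus $F(\hat w)-F_*\ge\delta\kappa R/32$ with probability at least $\kappa/32$. Since $R\ge\epsilon\cM(p)/8$, Theorem~\ref{thm:low}(a) follows.\qed

\section{Proof of Theorem~\ref{thm:low}(b)}\label{an:par}

We adapt the classical maximum of linear forms \cite{ny} to the projection on the cube. Let $s=T+1$ and $n=\lceil C_2T^2\log(2T)\rceil$, for a universal constant $C_2$. Draw $v_1,\dots,v_s$ independently and uniformly in $\{-1,1\}^n$. Let $W_i$ be the set of points reached from $0$ by at most $T$ steps $u\mapsto\Pi_{[-1,1]^n}[u-\eta v_j]$, with $\eta\in\R$ and $j\ne i$. Let $u_*=-\operatorname{sign}(\sum_jv_j)$. We claim that, with positive probability,
\begin{equation}\label{eq:nem}
v_i^Tu\ge-\frac n{4\sqrt s}\quad\text{and}\quad v_i^Tu_*\le-\frac n{2\sqrt s}\qquad\text{for all }i\in[s]\text{ and }u\in W_i .
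\end{equation}

For the first inequality we may assume $|\eta|\le2$. Rounding each $\eta$ toward $0$ to a multiple of $1/(8T\sqrt s)$ moves each coordinate of $u$ by at most $1/(8\sqrt s)$. There are $e^{O(T\log(2T))}$ rounded sequences of steps. Each gives a point $u$ independent of $v_i$, and by Hoeffding's inequality $v_i^Tu<-n/(8\sqrt s)$ has probability at most $e^{-n/(128s)}$.

For the second inequality, comparing second and fourth moments shows that a sum of $s$ random signs has mean absolute value at least $\sqrt{s/3}$. So $\E v_i^Tu_*\le-n/\sqrt{3s}$, and the inequality fails with probability at most $e^{-n/(512s)}$. A union bound proves the claim for $C_2$ large enough.

Fix vectors that satisfy \eqref{eq:nem}. Let $H(u)=\max_iv_i^Tu$, with the first maximizing $v_i$ as subgradient. Sort the features by decreasing $p_k$ and cut them into complete blocks of size $n$. A block $U$ belongs to a sample with probability $\min_{k\in U}p_k$, and then contributes $H(w^{(U)})$.

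All the samples of a batch that contain $U$ have the same gradient $v_j$ on $U$. The batch is therefore fixed by every signed permutation of $U$ that fixes $v_j$. By \eqref{eq:sym}, the step on $U$ is a multiple of $v_j$. Some index $i$ is unused after $T$ batches, so on $U$ all the iterates lie in $W_i$. By \eqref{eq:nem}, $H(\hat w^{(U)})-H(u_*)\ge n/(4\sqrt s)$. Summing over the blocks, the error is at least $(\|p\|_1-np_{\max})/(4\sqrt s)$. This is at least $\cP(p)/12$ when $C$ is large enough.\qed

\section{Proof of Corollary~\ref{cor}}\label{an:cor}

For the upper bound, put feature $k$ in the first class $i\in[K]$ such that $m_k\le\rho^{4i+2}$, and use the step size $\gamma_k=\rho^{-2i}$. With $\bar m_k=\max(1,m_k)$, we have $\gamma_k\le\rho/\sqrt{\bar m_k}$. We also have $\min(1,\frac1{\gamma_km_k})\le\rho/\sqrt{\bar m_k}$. For $i=1$ this follows from $\min(1,x)\le\min(1,\sqrt x)$, and for $i\ge2$ from $m_k>\rho^{4i-2}$. Theorem~\ref{thm:up}(a), whose proof allows the step size to depend on $k$, gives the bound $2\rho\,\cG(p)$.

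For the lower bound, let $s=CKT\log(2T)/\rho\ge\sqrt T$. For $i=0,\dots,K$, let $\mu_i=\rho^{4i+2}\le T$, and take a level of $\lceil s/\sqrt{\mu_i}\rceil$ features of frequency $\mu_i/N$. This profile satisfies $N\cG(p)\le2(K+1)s$.

Given $K$ classes, each of the $K+1$ levels has at least a fraction $1/K$ of its features in one class. Two levels $i<j$ share this class. Let $p'$ be the restriction of $p$ to it. For every $\gamma>0$,
\[
N\cM_\gamma(p')\ge\frac sK\Big[\gamma\sqrt{\mu_j}+\min\Big(\sqrt{\mu_i},\frac1{\gamma\sqrt{\mu_i}}\Big)\Big]
\ge\frac sK\min\Big(\sqrt{\mu_i},\Big(\frac{\mu_j}{\mu_i}\Big)^{1/4}\Big)\ge\frac{\rho s}K .
\]
The right side equals $CT\log(2T)$, so $p'$ satisfies the hypothesis of Theorem~\ref{thm:low}(a). On a problem supported in a single class, a method with $K$ classes is memoryless. On the problem given by the theorem, its error is at least $c\rho s/(KN)\ge c\rho\,\cG(p)/(4K^2)$.\qed

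\end{document}
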